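# Controlling Constrained Occupation Time without Counting: The Trade-off between Memory and Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative barrier functions bound the probability of visiting a target $k$ times before a safety violation, and they need no visit counter. We ask how much reliability is lost when a *controller* must also do without the counter. We consider fully observed stochastic discrete-time systems with Borel dynamics and finitely many inputs. If some policy fails with probability below $\delta$, then a deterministic controller with $M$ modes fails with probability at most $3M2^M\delta^{1/(M(k^{1/M}+2))}$. This controller is certified by $M$ clipped multiplicative barriers that involve no counter. Conversely, there are finite systems on which every $M$-mode controller, even with randomization and a clock, fails with probability at least $C\delta^{e k^{-1/M}}$, where $C>0$ depends on $M$ and $k$. Thus, for each fixed $M$, the best worst-case exponent as $\delta\to0$ has order $k^{-1/M}$. For $M=1$ it is exactly $1/k$.

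## 1 Introduction

Many tasks require a system to collect a prescribed amount of time in a target set while staying safe. An inspection robot, for instance, may need $k$ valid scans before its first collision. Xue, Wang and Ong [1] call this quantity the constrained occupation time. They bound its distribution using barrier functions that are rescaled by a fixed multiplier at each visit. The count is never added to the state, so the size of the verification conditions does not grow with $k$.

With a control input, the count has a second role. A robot that is behind on its scans should take risks that a robot that is ahead should decline. Optimal policies therefore depend on the count, and in effect switch among $k$ feedback laws. A barrier on the original state space supplies only one. This raises a question: *how reliable can a controller built from a few such barriers be, compared with the best controller that counts?*

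We answer this question in the regime of small failure probabilities. With one feedback law, an optimal risk $\delta$ becomes $\delta^{1/k}$ in the worst case. Using one bit of memory to count modulo two doubles this exponent. We show that a different use of the bit raises the exponent to order $1/\sqrt{k}$. The bit records whether the controller has ever adopted a plan whose risk exceeds a threshold. With high probability, such a plan is adopted only when it promises a large surplus of visits, so the controller can afford to be more cautious afterwards.

The contributions are as follows. They concern fully observed Borel systems with finitely many inputs.

1. **Clipped multiplicative barriers.** We introduce a counter-free certificate for controllers with $M$ modes (Theorem 2). We prove that it exists whenever some policy is sufficiently reliable (Theorem 3). The resulting risk exponent is $1/(M(k^{1/M}+2))$, independently of the system.
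2. **A lower bound of the same order for fixed $M$.** If $\binom rM\le k$ with $r\ge M$, no method of designing $M$-mode controllers guarantees an exponent above $M/r$ (Theorem 4). This holds even if an adviser who sees the whole history selects the mode.
3. **Optimality of a single multiplicative barrier.** Among feedback laws without memory, one multiplicative barrier attains the optimal exponent $1/k$. Another attains the optimal exponent $k$ for small success probabilities, among time-invariant laws (Theorem 1 and Example 2).

The theorems also allow a tolerance. If only a shortfall of at least $s$ visits counts as failure, then $k$ is replaced by $k/s$. The exact exponents in item 3 then require $s\mid k$.

### Related Work

**Barrier Certificates.** Multiplicative barriers for occupation time were introduced in [1] and carried to continuous time in [2]. These are verification methods for given dynamics. Converse theorems are known for reach-avoid properties [3,4], and complete certificates are known for $\omega$-regular properties [5]. We borrow the absorbing failure state and the rescaling at visits from [1], and the use of discounted value functions from [3,4]. Comparing several certificates at switching times is familiar from multiple Lyapunov functions [6].

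**Threshold Objectives.** Two approaches to bounding accumulated reward in Markov decision processes are close to ours.

- *Exact methods.* Optimal policies can be computed on the product with a counter, and they must in general read it [7]. The product can be avoided during the computation [8], but the policy still depends on the count.
- *Exponential utility.* Multiplicative criteria have optimal Markov policies [9]. Marthe et al. [10] combine these policies with Chernoff's bound to approximate threshold probabilities, and they observe a gap to the optimum in experiments. Theorem 1(a) is essentially this Chernoff argument, and we do not claim it as new. We prove that its exponent is unimprovable without memory, and we determine the order of the improvement for each fixed number of modes.

**Strategy Complexity.** For a single visit, stationary strategies are nearly optimal on countable state spaces [11]. For infinitely many visits, Kiefer et al. [12] show that a clock is insufficient, whereas a clock and one bit suffice. Memory bounds for near-optimal play are also known for finite horizons [13] and total payoffs [14]. Our lower bound starts from the usual pigeonhole argument on memory modes, as used in [14]. The new step is to compound many such confusions within a budget of $k$ visits. To our knowledge, the dependence of the risk exponent on $k$ and $M$ has not been studied before.

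Section 2 states the problem. Section 3 proves the upper and lower bounds, Section 4 gives two examples, and Section 5 concludes.

**Notations.** We write $\mathbf 1_{\mathcal A}$ for the indicator of a set $\mathcal A$, and $a^+=\max(a,0)$. For $\alpha>0$ and an integer $c\ge0$, we put $[c]_\alpha=\sum_{i=0}^{c-1}\alpha^i$. All sets, maps and policies are Borel measurable.

## 2 Preliminaries

This section defines the controllers under comparison and collects the martingale tools used later.

### 2.1 Problem Formulation

We consider the system

$$X_{t+1}=f(X_t,u_t,d_t),\qquad t\ge0. \tag{1}$$

The state $X_t\in\mathbb R^n$ is observed, the input $u_t$ lies in a finite set $\mathcal U$, and the disturbances $d_t$ are i.i.d. An *instance* consists of (1), a safe set $\mathcal X$, a target $\mathcal T\subseteq\mathcal X$ and an initial state $X_0\in\mathcal X$. Following [1], the constrained occupation time is

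$$N_{\mathcal T}=\sum_{0\le t<\tau_{\rm safe}}\mathbf 1_{\mathcal T}(X_t),\qquad \tau_{\rm safe}=\inf\{t:X_t\notin\mathcal X\}.$$

A finite horizon is covered by adding time to the state and declaring late states unsafe. In that case the controllers below read the clock.

A *policy* is any randomized, history-dependent rule for choosing inputs. Its *risk* is $\mathbb P(N_{\mathcal T}<k)$.

**Definition 1 (Controllers).** An *$M$-mode controller* is a deterministic rule

$$m_t=g(m_{t-1},X_t)\in\{1,\dots,M\},\qquad u_t=\pi_{m_t}(X_t),\qquad m_{-1}=1.$$

For $M=1$ it is a *feedback law*.

In an *$M$-symbol policy*, the symbol $m_t\in\{1,\dots,M\}$ is any randomized function of the history. Given the history and $m_t$, the input has a distribution that depends only on $(t,X_t,m_t)$.

The second class contains all controllers with $M$ memory states, including randomized ones with a clock. Our upper bounds use the first class, and our lower bound holds for the second.

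**Problem 1 (The Price of Not Counting).** Fix integers $1\le s\le k$, and put

$$h=k-s,\qquad K=k/s.$$

For $\delta\in(0,1)$, determine

$$R_M(\delta)=\sup\ \inf\ \mathbb P(N_{\mathcal T}\le h).$$

The supremum is over instances in which some policy has risk below $\delta$. The infimum is over $M$-mode controllers.

For $s=1$ we have $K=k$, and the controller is held to the same specification as the unrestricted policy.

### 2.2 Martingale Inequalities

We use two standard facts [15].

- **Ville's inequality.** A nonnegative supermartingale $Y$ satisfies $\mathbb P(\sup_tY_t\ge1)\le\mathbb E[Y_0]$.
- **Optional stopping.** If a submartingale $Y$ is uniformly bounded up to an almost surely finite stopping time $\tau$, then $\mathbb E[Y_\tau]\ge\mathbb E[Y_0]$.

We also need to know that a supermartingale with a positive floor rarely makes a large relative jump.

**Lemma 1 (Relative Jumps).** Let $Y$ be a supermartingale with $Y_0=y$ and $Y_t\ge a>0$ for all $t$. For $J\ge6$,

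$$\mathbb P(\exists t:\ Y_{t+1}\ge JY_t)\le\frac2J\ln\frac ya.$$

*Proof.* The function $\varphi(x)=x-1-\ln x$ is nonnegative, and it is at least $J/2$ for $x\ge J$. Since $\mathbb E[Y_{t+1}/Y_t]\le1$,

$$\frac J2\,\mathbb P(Y_{t+1}\ge JY_t)\le\mathbb E[\varphi(Y_{t+1}/Y_t)]\le\mathbb E[\ln Y_t]-\mathbb E[\ln Y_{t+1}].$$

Summing over $t$ and using the floor proves the claim. ∎

## 3 Quantitative Synthesis for Constrained Occupation Time

Subsection 3.1 treats one mode, Subsection 3.2 treats $M$ modes, and Subsection 3.3 proves the lower bound. We first add a small leak to the switched system of [1]. The leak prevents a controller from postponing its task forever at no cost.

**Definition 2.** For $\gamma\in(0,1)$, the *leaky switched system* has state space $\widetilde{\mathcal X}=\mathcal X\cup\{\dagger\}$, where $\dagger$ is absorbing. At each step, an independent coin succeeds with probability $\gamma$. From $x\in\mathcal X$, the system moves to $f(x,u,d)$ if this point is safe and the coin succeeds. Otherwise it moves to $\dagger$.

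We write $\widetilde X_t$ for its state, $n_t=\sum_{i<t}\mathbf 1_{\mathcal T}(\widetilde X_i)$ for the count before time $t$, and $\widetilde N_{\mathcal T}=\lim_t n_t$. The expectation over one step from $x$ under input $u$ is $\mathbb E_{x,u}$, and the successor is $X'$. Every policy reaches $\dagger$ almost surely.

**Lemma 2.** For every policy and every $c\ge1$,

$$\mathbb P(\widetilde N_{\mathcal T}\ge c)\le\mathbb P(N_{\mathcal T}\ge c),$$

and the left side tends to the right side as $\gamma\uparrow1$.

*Proof.* Let $\tau_c$ be the time of the $c$-th safe visit of (1). The left side equals $\mathbb E[\gamma^{\tau_c}\mathbf 1_{\{\tau_c<\infty\}}]$. Apply monotone convergence. ∎

We call $c\in\{0,\dots,k\}$ a *plan*: the intention to collect $c$ more visits, counting the current state.

**Lemma 3 (Risk of a Plan).** There are maps $F:\widetilde{\mathcal X}\times\{0,\dots,k\}\to[0,1]$ and $\sigma:\mathcal X\times\{0,\dots,k\}\to\mathcal U$ such that $F(\cdot,0)=0$, $F(\dagger,c)=1$ for $c\ge1$, and

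$$F(x,c)=\mathbb E_{x,\sigma(x,c)}\big[F\big(X',(c-\mathbf 1_{\mathcal T}(x))^+\big)\big],\qquad x\in\mathcal X. \tag{2}$$

If some policy for (1) has risk below $\delta$, then $F(X_0,k)\le\delta$ for all $\gamma$ sufficiently close to $1$.

*Proof.* Consider the $[0,1]$-valued Borel functions with the stated boundary values. On this space, the Bellman operator

$$F\mapsto\min_u\mathbb E_{x,u}\big[F\big(X',(c-\mathbf 1_{\mathcal T}(x))^+\big)\big]$$

is a $\gamma$-contraction in the supremum norm. Let $F$ be its fixed point, and let $\sigma$ be the first minimizer in a fixed ordering of $\mathcal U$.

Under any policy, $F(\widetilde X_t,(k-n_t)^+)$ is a bounded submartingale with limit $\mathbf 1_{\{\widetilde N_{\mathcal T}<k\}}$. Hence $F(X_0,k)\le\mathbb P(\widetilde N_{\mathcal T}<k)$, and Lemma 2 completes the proof. ∎

### 3.1 One Mode via a Multiplicative Barrier

A single multiplier fixes an exchange rate between visits and probability. At each state, the feedback law follows the plan that is best at this rate.

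**Theorem 1 (Feedback Laws).** Suppose some policy has risk below $\delta$, and put $p=1-\delta$. For every $\alpha>0$ there is a feedback law with

$$\mathbb P(N_{\mathcal T}>h)\ge\alpha^{-h}\left(p-\frac{[h]_\alpha}{[k]_\alpha}\right). \tag{3}$$

In particular:

(a) some feedback law satisfies $\mathbb P(N_{\mathcal T}\le h)\le2\delta^{1/K}$;

(b) some feedback law satisfies $\mathbb P(N_{\mathcal T}>h)\ge p^K/(eK)$.

*Proof.* Choose $\gamma$ with $F(X_0,k)\le\delta$.

**Step 1: The barrier.** Define

$$v(x)=\max_{0\le c\le k}[c]_\alpha\,(1-F(x,c)).$$

Let $c(x)$ be the least maximizer, and put $\pi(x)=\sigma(x,c(x))$. Writing $\iota=\mathbf 1_{\mathcal T}(x)$, we have $[c]_\alpha\le\iota+\alpha^\iota[(c-\iota)^+]_\alpha$. So (2) gives

$$v(x)\le\iota+\alpha^\iota\,\mathbb E_{x,\pi(x)}[v(X')].$$

Therefore $Y_t=[n_t]_\alpha+\alpha^{n_t}v(\widetilde X_t)$ is a submartingale under $\pi$, with $Y_0\ge p[k]_\alpha$.

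**Step 2: Optional stopping.** Stop at the first time $\tau$ at which $\widetilde X_\tau=\dagger$ or $n_\tau+\mathbf 1_{\mathcal T}(\widetilde X_\tau)>h$. Up to and including this time, $n_t\le h$.

In the first case $v(\dagger)=0$, so $Y_\tau\le[h]_\alpha$. In the second case $n_\tau=h$, so $Y_\tau\le[h]_\alpha+\alpha^h[k]_\alpha$. Hence

$$p[k]_\alpha\le[h]_\alpha+\alpha^h[k]_\alpha\,\mathbb P(\widetilde N_{\mathcal T}>h).$$

Lemma 2 gives (3).

**Step 3: Choice of multiplier.** For (a), take $\alpha^k=\delta$. Then $1-[h]_\alpha/[k]_\alpha\ge\alpha^h(1-\alpha^s)$. The right side of (3) is therefore at least $1-\alpha^s-\delta\alpha^{-h}=1-2\delta^{1/K}$.

For (b), the case $h=0$ is immediate. Otherwise take $\alpha^{-s}=(1-1/K)p$. Since $[h]_\alpha/[k]_\alpha\le\alpha^{-s}$, the right side of (3) is at least $(1-1/K)^{K-1}p^K/K\ge p^K/(eK)$. ∎

Part (a) uses a multiplier below one and part (b) a multiplier above one. These are the ranges of the dissipative and attractive barriers of [1].

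### 3.2 Several Modes via Clipped Barriers

A fixed exchange rate keeps buying visits even when the run has far more than it needs. We therefore use $M$ rates, each suited to one scale of surplus. Fix $\varepsilon\in(0,1/2]$ and put

$$B=K^{1/M},\qquad J=\frac{2K}{\varepsilon^2},\qquad \alpha_j=\varepsilon^{1/(sB^{j-1})}\quad(1\le j\le M).$$

Then $J\ge8$, and

$$\alpha_1^s=\varepsilon,\qquad \alpha_{j+1}=\alpha_j^{1/B},\qquad \alpha_j^k\ge\varepsilon^K,\qquad \alpha_M^k=\varepsilon^B. \tag{4}$$

The certificate below weakens the multiplicative drift condition by clipping the successor value at $J$ times the current value. Lemma 1 bounds the probability that clipping ever takes effect.

**Theorem 2 (Occupation-Time Bounds via Clipped Barriers).** Suppose that, for some $\gamma\in(0,1)$ and for $j=1,\dots,M$, there are functions $v_j:\widetilde{\mathcal X}\to[\alpha_j^k,1]$, feedback laws $\pi_j$ and sets $G_j\subseteq\mathcal X$, with $G_M=\emptyset$, satisfying the following conditions.

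1. **Clipped Barrier Condition:** for $x\in\mathcal X\setminus G_j$,
$$\mathbb E_{x,\pi_j(x)}\Big[\min\big\{\alpha_j^{\mathbf 1_{\mathcal T}(x)}v_j(X'),\ Jv_j(x)\big\}\Big]\le v_j(x).$$
2. **Sink Condition:** $v_j(\dagger)=1$.
3. **Switching Condition:** $v_{j+1}(x)\le2\varepsilon\,v_j(x)^{1/B}$ for $j<M$ and $x\in G_j$.
4. **Initial Condition:** $v_1(X_0)\le2\alpha_1^k$.

Then the $M$-mode controller

$$m_t=\min\{j\ge m_{t-1}:X_t\notin G_j\},\qquad u_t=\pi_{m_t}(X_t)$$

satisfies $\mathbb P(N_{\mathcal T}\le h)\le3M\varepsilon$.

*Proof.* By Lemma 2, it suffices to treat the leaky system. Put

$$Z^j_t=\alpha_j^{\,n_t-h}\,v_j(\widetilde X_t).$$

We prove the following claim by downward induction on $j$.

*Start from any state, with an initial count $n_0\le h$ and previous mode $j$. If $Z_0^j\le2\varepsilon$, then the final count is at most $h$ with probability at most $3(M-j+1)\varepsilon$.*

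The theorem is the case $j=1$ and $n_0=0$, because Condition 4 gives $Z_0^1\le2\alpha_1^s=2\varepsilon$.

**Step 1: A clipped supermartingale.** Let $\tau$ be the first time $t$ at which one of the following occurs:

- $\widetilde X_t\in G_j\cup\{\dagger\}$;
- $n_t+\mathbf 1_{\mathcal T}(\widetilde X_t)>h$, which we call *success*;
- $t\ge1$ and $Z_t^j\ge JZ_{t-1}^j$, which we call a *jump*.

This time is almost surely finite, and the controller uses $\pi_j$ before it. Define $Y_0=Z_0^j$ and $Y_t=\min\{Z_t^j,JZ_{t-1}^j\}$ for $1\le t\le\tau$, and keep $Y$ constant after $\tau$.

For $t<\tau$ we have $Y_t=Z_t^j$. Multiplying Condition 1 by $\alpha_j^{n_t-h}$ shows that $Y$ is a supermartingale. For $t\le\tau$ we have $n_t\le h$, so $Y_t\ge\alpha_j^k\ge\varepsilon^K$.

**Step 2: Two exceptional events.** By Ville's inequality, $Y$ reaches $1$ with probability at most $2\varepsilon$. By Lemma 1 and $Y_0\le1$, a jump occurs at $\tau$ with probability at most

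$$\frac2J\,K\ln\frac1\varepsilon=\varepsilon^2\ln\frac1\varepsilon\le\varepsilon.$$

**Step 3: Success or switching.** Outside these two events, $Z_\tau^j=Y_\tau<1$. This excludes $\widetilde X_\tau=\dagger$, since there $Z_\tau^j=\alpha_j^{n_\tau-h}\ge1$. So either the run succeeds or $\widetilde X_\tau\in G_j$. As $G_M=\emptyset$, the claim follows for $j=M$.

If $j<M$ and $\widetilde X_\tau\in G_j$, then Condition 3 and (4) give

$$Z_\tau^{j+1}\le2\varepsilon\,(Z_\tau^j)^{1/B}\le2\varepsilon.$$

From time $\tau$ on, the controller acts exactly as if its previous mode were $j+1$. The strong Markov property and the induction hypothesis bound the total failure probability by $3\varepsilon+3(M-j)\varepsilon$. ∎

The count $n_t$ appears only in the proof. Neither the conditions nor the controller refer to it. We now show that the conditions can be met whenever a sufficiently reliable policy exists.

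**Theorem 3 (Existence of Clipped Barriers).** Suppose some policy has risk below $\delta$, where

$$\delta<\left(\frac{\varepsilon^{B+2}}{4K}\right)^M. \tag{5}$$

Then there are $\gamma$, $v_j$, $\pi_j$ and $G_j$ satisfying the hypotheses of Theorem 2.

*Proof.* Choose $\gamma$ with $F(X_0,k)\le\delta$. Put $\delta_j=(2J\varepsilon^{-B})^j\delta$ for $0\le j\le M$. This sequence is increasing, and (5) says that $\delta_M<1$.

**Step 1: Construction.** Call a plan $c$ *$j$-admissible* at $x$ if $F(x,c)\le\delta_j$. Define

$$v_j(x)=\min\left\{\alpha_j^c\Big(1+\frac{F(x,c)}{\delta_{j-1}}\Big):\ c\text{ is $j$-admissible at }x\right\}.$$

Let $c_j(x)$ be the least minimizer, and put

$$\pi_j(x)=\sigma(x,c_j(x)),\qquad G_j=\{x\in\mathcal X:\ F(x,c_j(x))\ge\varepsilon^{-B}\delta_{j-1}\}.$$

The plan $0$ is always admissible and has value $1$, so $\alpha_j^k\le v_j\le1$. It is the only admissible plan at $\dagger$, which gives Condition 2. The plan $k$ is $1$-admissible at $X_0$ and has value at most $2\alpha_1^k$, which gives Condition 4.

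**Step 2: Switching.** Let $x\in G_j$ and $c=c_j(x)$. Then

$$v_j(x)>\alpha_j^c\varepsilon^{-B}.$$

For $j=M$, this and (4) would give $v_M(x)>1$. Hence $G_M=\emptyset$.

For $j<M$, we have $F(x,c)\le\delta_j$. So $c$ is also $(j+1)$-admissible, and

$$v_{j+1}(x)\le2\alpha_{j+1}^c=2\varepsilon\,(\alpha_j^c\varepsilon^{-B})^{1/B}\le2\varepsilon\,v_j(x)^{1/B}.$$

This is Condition 3.

**Step 3: Clipped drift.** Let $x\in\mathcal X\setminus G_j$ and $c=c_j(x)$. If $c=0$, then $v_j(x)=1$, and Condition 1 follows from $v_j\le1$. Otherwise put $c'=c-\mathbf 1_{\mathcal T}(x)$ and

$$Q(y)=\alpha_j^c\Big(1+\frac{F(y,c')}{\delta_{j-1}}\Big).$$

By (2), $\mathbb E_{x,\pi_j(x)}[Q(X')]=v_j(x)$. There are two cases for a successor $y$.

- If $c'$ is $j$-admissible at $y$, then $Q(y)\ge\alpha_j^{\mathbf 1_{\mathcal T}(x)}v_j(y)$.
- Otherwise $F(y,c')>\delta_j$, so $Q(y)>2J\alpha_j^c\varepsilon^{-B}$. Since $x\notin G_j$, we have $v_j(x)\le2\alpha_j^c\varepsilon^{-B}$. Thus $Q(y)\ge Jv_j(x)$.

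In both cases $Q(y)$ dominates the minimum in Condition 1. Taking expectations completes the proof. ∎

**Remark 1.** The construction uses the count-dependent function $F$ at design time, and it produces Borel barriers. Theorem 3 bounds the number of feedback laws and barriers needed. It does not bound the cost of computing or representing them.

### 3.3 Lower Bounds via Ledger Systems

We now show that the root $K^{1/M}$ is unavoidable. The hard system keeps a ledger of visits and faults. From time to time it hides the ledger in a list of $M+1$ candidates, and the controller must choose one with which to continue. A ledger that overstates the visits leads to a shortfall. A ledger that overstates the faults brings the system closer to a safety violation. With only $M$ symbols, the controller cannot always make the truthful choice.

**Theorem 4 (Lower Bounds for $M$-Symbol Policies).** Let $r\ge M$ be an integer with $\binom rM\le K$. There is a constant $C=C(M,r)>0$ with the following property. For every $\delta\in(0,1)$, there is a finite-state instance in which some policy has risk below $\delta$, while every $M$-symbol policy satisfies

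$$\mathbb P(N_{\mathcal T}\le h)\ge C\delta^{M/r}.$$

No safe state of this instance can be visited twice.

*Proof.* For $r=M$, use a system that exits without a visit with probability $\delta/2$ and otherwise makes $k$ visits. Assume now that $r>M$, and put

$$L=\binom rM,\qquad H=2L(M+1),\qquad q=\frac{\delta^{1/r}}{2H}.$$

Note that $L\ge M+1$ and $(L-1)s\le h$.

**Step 1: The system.** A *ledger* is a pair of integers $(b,a)$ with $0\le b<L$ and $0\le a<r$. The system runs in rounds $0,\dots,H-1$, starting from the ledger $(0,0)$. In each round, the disturbance selects one of five operations uniformly at random.

- *Idle.* Nothing changes.
- *Credit.* If $b<L-1$, the system makes $s$ visits and increments $b$. Otherwise it idles.
- *Stress.* With probability $q$, a fault occurs and $a$ is incremented. If $a$ reaches $r$, the system leaves the safe set.
- *Payout.* The system makes $k-bs$ visits and leaves the safe set.
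- *Query.* A tuple of $M+1$ ledgers is drawn uniformly among those containing the current ledger. The next state shows only this tuple and the round number. The input $u\in\{0,\dots,M\}$ at that state selects the new ledger from the tuple.

A payout is forced after the last round. Inputs have no effect outside queries.

We pad with non-target states so that every round that does not end the run lasts $s+1$ steps. Each query state then occurs at a fixed time. The states record the round and the position within it, so they are finite in number and never recur. Numbering them and taking $d_t$ uniform on $[0,1]$ puts the system in the form (1).

Consider the policy that always selects the ledger it held just before the query. Its ledger $(b,a)$ always reflects exactly $bs$ visits and $a$ faults. It fails only if $r$ faults occur, which has probability at most $(Hq)^r<\delta$.

**Step 2: Records.** Fix an $M$-symbol policy, and put

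$$\rho=\frac1{5M(M+1)(Lr)^{M+1}}.$$

Say that the *record* $(b,a;\ell,j)$ is *available at round $i$* if, with probability at least $\rho^iq^j$, round $i$ begins with ledger $(b,a)$ and with at most $\ell s$ visits actually made.

Increasing $\ell$ or $j$ preserves availability. If $(b,a;\ell,j)$ is available at one round, then the following records are available at the next:

- $(b,a;\ell,j)$, by idling;
- $(b+1,a;\ell+1,j)$, by a credit, provided $b<L-1$;
- $(b,a+1;\ell,j+1)$, by a fault, provided $a<r-1$.

The record $(0,0;0,0)$ is available at round $0$. Hence all *fresh* records $(b,j;b,j)$ with $b<L$ and $j\le M$ are available from round $L+M$ on.

Call a record *losing* if it has one of two forms.

- **(L1)** $\ell<b$ and $j\le M$. A payout then ends the run with at most $k-s$ visits.
- **(L2)** $a=r-1$, $\ell<L$ and $j\le M-1$. A fault then ends the run with at most $(L-1)s$ visits.

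If a losing record is available at some round $i<H$, then $\mathbb P(N_{\mathcal T}\le h)\ge\rho^Hq^M$. This proves the theorem with $C=\rho^H(2H)^{-M}$. It remains to find such a record.

**Step 3: Stacks.** Let $\mathcal Z$ be the set of integer vectors $z=(z_0,\dots,z_M)$ with

$$0=z_0\le z_1\le\dots\le z_M\le r-M-1.$$

Order $\mathcal Z$ by comparing the last coordinate in which two vectors differ. Exactly $\binom{r-1-j}{M-j}$ of these vectors have $z_j=0$. So the total number of zero entries in all vectors of $\mathcal Z$ is

$$\sum_{j=0}^M\binom{r-1-j}{M-j}=\binom rM=L. \tag{6}$$

In particular, $|\mathcal Z|<L$.

A *stack of type $z$* consists of $M+1$ records

$$(b_j,\ j+z_j;\ \ell_j,\ j),\qquad j=0,\dots,M,$$

all available at the same round, such that

$$b_M\le\ell_M<b_{M-1}\le\ell_{M-1}<\dots<b_0\le\ell_0. \tag{7}$$

We construct stacks of strictly increasing types. Throughout, $\ell_0+1$ will equal the total number of zero entries in the types used so far. By (6), this invariant implies $\ell_0<L$.

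The first stack has type $(0,\dots,0)$. It consists of the fresh records with $b_j=\ell_j=M-j$, at round $L+M$. It satisfies the invariant.

**Step 4: A query forces an error.** Given a stack at round $i$, consider the query state showing its $M+1$ ledgers in order. For each $j$, this state is reached with at most $\ell_js$ visits with probability at least $\rho^iq^j/(5(Lr)^{M+1})$. Choose a symbol $m(j)$ that is used at this state on at least a fraction $1/M$ of that event.

There are indices $j<j'$ with $m(j)=m(j')$. Under this common symbol, some input $u$ has probability at least $1/(M+1)$. Hence both

$$(b_u,u+z_u;\ell_j,j)\qquad\text{and}\qquad(b_u,u+z_u;\ell_{j'},j')$$

are available at round $i+1$.

If $u<j'$, then $\ell_{j'}<b_u$ by (7), and the second record is losing by (L1). Otherwise $u\ge j'>j$. Weakening the first record then shows that

$$(b_u,\ u+z_u;\ \ell_0,\ u-1) \tag{8}$$

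is available, with $u\ge1$.

**Step 5: Compounding the error.** If $z_u=r-M-1$, apply $M-u$ faults to (8). The result is $(b_u,r-1;\ell_0,M-1)$, which is losing by (L2).

Otherwise let $w\ge u$ be the largest index with $z_w=z_u$. Applying $w-u+1$ faults to (8) gives

$$(b_u,\ w+z_w+1;\ \ell_0,\ w). \tag{9}$$

The vector

$$z'=(0,\dots,0,\ z_w+1,\ z_{w+1},\dots,z_M)$$

lies in $\mathcal Z$, exceeds $z$, and has exactly $w$ zeros. So (6) and the invariant give $\ell_0+w<L$. Form a new stack as follows, idling as needed to bring all records to the same round.

- In positions above $w$, keep the old records.
- In position $w$, use (9).
- In each position $j<w$, use the fresh record $(\ell_0+w-j,\ j;\ \ell_0+w-j,\ j)$.

The ordering (7) holds because $b_w\le b_u\le\ell_0$. The new stack has type $z'$. Its value of $\ell_0$ has grown by $w$, so the invariant is preserved.

**Step 6: Termination.** Each pass through Steps 4 and 5 takes at most $M+1$ rounds. It yields either a losing record or a stack of larger type. Since $|\mathcal Z|<L$, a losing record appears by round

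$$L+M+(L-1)(M+1)<H.$$

This completes the proof. ∎

Combining the theorems determines the order of the exponent in Problem 1.

**Corollary 1 (Memory–Risk Trade-off).** There is a constant $C>0$, depending only on $M$ and $K$, such that for all $\delta\in(0,1)$,

$$C\,\delta^{\,eK^{-1/M}}\ \le\ R_M(\delta)\ \le\ 3M2^M\,\delta^{\,1/(M(K^{1/M}+2))}.$$

For $M=1$ and integer $K$, we have $C\delta^{1/K}\le R_1(\delta)\le2\delta^{1/K}$.

*Proof.* For the upper bound, take $\varepsilon=2^M\delta^{1/(M(B+2))}$. If $\varepsilon>1/2$, the bound is trivial. Otherwise (5) holds, because $4K=4B^M<2^{M(B+2)}$. Theorems 2 and 3 then apply.

For the lower bound, take the largest $r\ge M$ with $\binom rM\le K$. Then

$$K<\binom{r+1}M\le\sum_{i=0}^M\binom ri\le\Big(\frac{er}M\Big)^M.$$

Hence $M/r\le eK^{-1/M}$, and Theorem 4 applies.

For $M=1$ and integer $K$, use Theorem 4 with $r=K$, together with Theorem 1(a). ∎

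**Remark 2 (Sharpness).** The two exponents differ by a factor of at most $3eM$. Their order in $K$ therefore agrees for each fixed $M$, but the exact exponent for $M\ge2$ is not determined. The constant $C$ is very small, so the lower bound is informative only as $\delta\to0$.

Table 1 illustrates the bounds. For comparison, applying Theorem 1(a) to the product with a counter modulo two gives $E=500{,}000$.

**Table 1.** Guarantees of the form $R_M(\delta)=O(\delta^{1/E})$ for $k=10^6$ and $s=1$.

| Modes $M$ | Achievable $E$ | Every valid $E$ is at least | $r$ in Theorem 4 |
|---|---|---|---|
| 1 | 1,000,000 | 1,000,000 | 1,000,000 |
| 2 | 2,004 | 707 | 1,414 |
| 3 | 306 | 60.6 | 182 |
| 6 | 72 | 5.3 | 32 |

## 4 Illustrating Examples

The first example shows that the loss from not counting can be large even in a small system. The second shows that the exponent in Theorem 1(b) is optimal.

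**Example 1 (Small Failure Probability).** Let $s=1$. The system draws $j$ uniformly from $\{1,\dots,k\}$, makes $j-1$ visits, and enters decision state $j$. Two inputs are available there.

- *Stop* gives $k-j+1$ visits and ends the run.
- *Gamble* gives $k$ visits and ends the run with probability $1-q$. Otherwise it moves to decision state $j+1$ without a visit, or leaves the safe set if $j=k$.

In state $1$, both inputs act as a gamble. The policy that keeps gambling if it started in state $1$, and otherwise stops at once, has risk $q^k/k$.

Now consider a feedback law. Suppose it stops somewhere, and let $j\ge2$ be the first such state. A run that starts in state $j-1$ and loses its gamble ends with $k-1$ visits. If the law never stops, the same happens to a run that starts in state $k$ and loses. Every feedback law therefore has risk at least $q/k$.

**Discussion.** For $k=10$ and $q=0.1$, the two risks are $10^{-11}$ and at least $10^{-2}$. The need to gamble spreads from each state to the next, much as in Rubinstein's electronic mail game [16]. Here one bit, recording whether a gamble has been taken, implements the better policy.

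**Example 2 (Small Success Probability).** Let $K\ge2$ be an integer and $p\in(0,1)$. A corridor has non-target nodes $0,\dots,D$, with $D\ge2$. The run starts at node $0$, and the inputs are left and right.

- Each move along an edge is fatal with probability $\eta=D^{-3/2}$.
- Choosing left at node $0$ gives $k-s$ visits and ends the run.
- Choosing right at node $D$ is fatal with probability $1-p$. Otherwise it gives $s$ visits and returns to node $D$.

Walking out, collecting once and walking back gives $k$ visits with probability $p(1-\eta)^{2D}$. This tends to $p$ as $D\to\infty$.

Consider any time-invariant feedback law, possibly randomized. To exceed $k-s$ visits, it must either survive $K$ collections or make a round trip of the corridor. The first event has probability at most $p^K$.

Let $\theta_i$ be the probability, starting at node $i$, of reaching $i+1$ and later returning to $i$. By the strong Markov property, a round trip has probability $\theta=\prod_{i<D}\theta_i$. Suppose $\theta>0$. The expected number of rightward crossings of edge $(i,i+1)$ is at least

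$$\mathbb P(\text{reach } i)\,\frac{\theta_i}{1-\theta_i}\ \ge\ \frac{\theta}{1-\theta_i}.$$

The expected total number of edge moves is at most $1/\eta$. Also $\sum_i(1-\theta_i)\le\ln(1/\theta)\le1/\theta$. The Cauchy–Schwarz inequality now gives

$$D^{3/2}\ \ge\ \theta\sum_{i<D}\frac1{1-\theta_i}\ \ge\ \theta^2D^2.$$

Hence the law succeeds with probability at most $p^K+D^{-1/4}$.

**Discussion.** Letting $D\to\infty$ shows that, for integer $K$, Theorem 1(b) is optimal up to its factor $eK$. Unlike Theorem 4, this example does not cover laws that read a clock.

## 5 Conclusion

We have quantified the cost of controlling constrained occupation time without a visit counter, for fully observed systems with finitely many inputs. With one mode, a multiplicative barrier attains the optimal worst-case risk exponent $1/k$. With any fixed number $M$ of modes, clipped multiplicative barriers attain the optimal order $k^{-1/M}$. These controllers are deterministic and switch at most $M-1$ times. Randomization, a clock and mode selection based on the full history cannot improve that order.

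Two questions remain open. The first is to close the factor of order $M$ between the exponents in Corollary 1. The second is to find regularity assumptions under which the clipped conditions can be solved within polynomial or neural templates, without first computing the risk of every plan.

## References

1. Xue, B., Wang, P., Ong, C.-H.L.: Quantitative verification of constrained occupation time for stochastic discrete-time systems. arXiv:2604.17902 (2026)
2. Xue, B., Ong, C.-H.L.: Quantitative verification of finite-time constrained occupation measures for continuous-time stochastic systems. arXiv:2604.19014 (2026)
3. Xue, B.: Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. Automatica 187, 112919 (2026)
4. Xue, B., Ong, C.-H.L.: Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318 (2026)
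5. Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete ω-regular supermartingale certificates. arXiv:2605.21134 (2026)
6. Branicky, M.S.: Multiple Lyapunov functions and other analysis tools for switched and hybrid systems. IEEE Trans. Autom. Control 43(4), 475–482 (1998)
7. Haase, C., Kiefer, S.: The odds of staying on budget. arXiv:1409.8228 (2014)
8. Hahn, E.M., Hartmanns, A.: Efficient algorithms for time- and cost-bounded probabilistic model checking. arXiv:1605.05551 (2016)
9. Howard, R.A., Matheson, J.E.: Risk-sensitive Markov decision processes. Management Science 18(7), 356–369 (1972)
10. Marthe, A., Bounan, S., Garivier, A., Vernade, C.: Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423 (2025)
11. Ornstein, D.: On the existence of stationary optimal strategies. Proc. Amer. Math. Soc. 20, 563–569 (1969)
12. Kiefer, S., Mayr, R., Shirmohammadi, M., Totzke, P.: Büchi objectives in countable MDPs. arXiv:1904.11573 (2019)
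13. Chatterjee, K., Ibsen-Jensen, R.: Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617 (2012)
14. Mayr, R., Munday, E.: Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs. arXiv:2203.07079 (2022)
15. Williams, D.: Probability with Martingales. Cambridge University Press (1991)
16. Rubinstein, A.: The electronic mail game: strategic behavior under "almost common knowledge". American Economic Review 79(3), 385–391 (1989)
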